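# Sharp Pass Thresholds for Near Neighbor Search on Turnstile Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Coleman, Baraniuk and Shrivastava gave a one-pass linear sketch that answers stable nearest neighbor queries in $O(N^b\log^3N)$ bits. We determine how many passes it takes to remove the factor $N^b$. Let the hash family have range $r$, and let neighbors collide with the query with probability at least $\tau$. For fixed parameters and sufficiently stable queries, $2+\lfloor (r-2)/\tau\rfloor$ passes reduce the memory to $O(\log^2N)$ bits. With one pass fewer, some family of range $r$ requires $N^{\Omega(1)}$ bits at every fixed level of stability. For general parameters, a linear program gives the threshold between the two behaviors. The lower bound holds for all turnstile algorithms, and for insertion-only algorithms whose state does not depend on the arrival order. In the same models, we show that $\sqrt{2k/(k-1)}$ is the threshold approximation factor for high-dimensional Euclidean diameter with $k\ge2$ passes and sub-polynomial memory.

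## 1 Introduction

Near neighbor search normally requires memory linear in the number $N$ of data points. Coleman, Baraniuk and Shrivastava (2020), abbreviated CBS, avoid this cost for *stable* queries. Fix a locality-sensitive hash (LSH) family with $r$ possible values. Suppose that the $v$ nearest neighbors collide with the query with probability at least $\tau$, and all other points with probability at most $\sigma$. The CBS sketch identifies the neighbors using $O(N^b\log^3N)$ bits, where

$$b=\frac{\ln(r^2/\tau^6)}{\ln(1/\Delta)},\qquad \Delta=\sigma/\tau .$$

The sketch is linear, so it supports deletions and ignores the arrival order. It is also non-adaptive. In this paper, we ask how much memory can be saved by reading the data several times and choosing each sketch in light of the earlier ones. The answer is governed by $r$. The range of the hash function looks like a mere table size in the CBS bound, but it controls the number of passes for which polynomial memory is unavoidable.

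### 1.1 Our Contribution

All parameters, including the number of passes $k$, are fixed as $N$ grows. Our lower bounds apply to turnstile algorithms and to order-invariant insertion-only algorithms (Section 2.2). For near neighbor search, they concern the worst family of range $r$.

1. **A sharp threshold.** We define a number $\sigma_k(r,\tau)$ by a linear program. With $k$ passes, $O(\log^2N)$ bits suffice if $\sigma<\sigma_k$, and $N^{\Omega(1)}$ bits are necessary if $\sigma>\sigma_k$ (Theorem 4).
2. **The number of passes.** Let $k_0=2+\lfloor(r-2)/\tau\rfloor$. Throughout the sub-linear regime $b<1$ of CBS, the least number of passes that permits sub-polynomial memory is $k_0$ or $k_0+1$. It is $k_0$ if $\sigma$ is small enough or $(r-2)/\tau$ is an integer (Corollary 4.1).
3. **The exponent.** If $b<1$ and $3^k\le(r-2)/\tau$, then $k$ passes can reduce the exponent $b$ by at most a factor $O(k^23^k)$, independent of $r,\tau,\sigma$ (Theorem 5).

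## 2 Applications

**Adaptive Measurements:** CBS note that other compressed sensing methods can replace their Count-Min sketch. Our lower bounds cover every linear sketch of the multiset of items, including several rounds of adaptively chosen measurements.

**Euclidean Diameter:** For $k\ge2$, every approximation factor above $\sqrt{2k/(k-1)}$ is achievable in $k$ passes with $\mathrm{poly}(d,\log N)$ bits in dimension $d$. In our two models, every smaller factor requires $N^{\Omega(1)}$ bits, already for $d=O(\log N)$ (Theorem 6). In contrast, an order-dependent algorithm achieves $\sqrt2+\epsilon$ in one pass when there are no deletions (Agarwal and Sharathkumar, 2015).

### 2.1 Related Work

| Source | Problem | Passes | Bits |
|---|---|---|---|
| CBS | stable neighbors | 1 | $O(N^b\log^3N)$ |
| Khanna et al. (2025) | $c$-approximate diameter, $N$-point metrics | 1 | $N^{\Omega(1/c)}$ |
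| Padaki et al. (2026); Giliberti and Hajiaghayi (2026) | $c$-approximate Euclidean diameter | 1 | $N^{\tilde\Omega(1/c^2)}$ |
| This work | stable neighbors, $\sigma<\sigma_k$ | $k$ | $O(\log^2N)$ |
| This work | stable neighbors, $\sigma>\sigma_k$ | $k$ | $N^{\Omega(1)}$ |
| This work | Euclidean diameter, $c<\sqrt{2k/(k-1)}$ | $k\ge2$ | $N^{\Omega(1)}$ |

*Table 1. Bounds for turnstile streams.*

Indyk and Wagner (2018) study near neighbor sketches without a stability assumption. Danait, Das and Bhore (2025) prove one-pass bounds under a density assumption.

**Lower Bounds with Deletions:** The diameter lower bounds in Table 1 are the closest earlier work. They hide one outlier behind one cluster, as our construction does for $k=1$. Two passes solve those instances: sample a point, then look for a point far from it. Our Lemma 2 repeatedly halves a noise rate, and is a relative of the chord-shrinking recurrence of Giliberti and Hajiaghayi. We know of no earlier multi-pass polynomial lower bound for stable neighbors with $b<1$, or for Euclidean diameter with a factor above $\sqrt2$.

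**Borrowed Techniques:** Splitting an input into random additive shares is used by Hosseini, Lovett and Yaroslavtsev (2019). Ai et al. (2016) reduce multi-pass algorithms for very long streams to linear sketches, whereas we argue directly on streams of polynomial length. Our exchangeability argument is an information-theoretic analogue of the sampling lemma of Gärtner and Welzl (2001). Our diameter algorithm uses the iteration of Bădoiu and Clarkson (2003). The factor $\sqrt3$ for $k=3$ goes back to Eğecioğlu and Kalantari (1989).

### 2.2 Problem Statement

An LSH family of range $r\ge2$ is a distribution on maps $h:\mathcal X\to[r]$. Similarity is measured by $p(x,q)=\Pr[h(x)=h(q)]$. An *item* is an identifier and a point, that is, an element of $U=[N]\times\mathcal X$. A *dataset* is a set of items with distinct identifiers.

**Definition 1 (Stable neighbors).** Fix $v\ge1$ and $0<\sigma<\tau\le1$. A query $q$ is *stable* if $v$ items have $p(x,q)\ge\tau$ and all others have $p(x,q)\le\sigma$. The algorithm receives $q$ after its last pass and returns $v$ identifiers. If $q$ is stable, each of the $v$ neighbors must be reported with probability at least $2/3$.

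An algorithm has $s$ bits of state and a free random seed. Its next state is a function of its current state, the update, the pass number and the seed.

**Definition 2 (Models).** A *turnstile* algorithm reads insertions and deletions of items. Multiplicities stay nonnegative and may exceed one, but the final multiset is a dataset. An *order-invariant* algorithm reads only insertions. For every seed, pass and starting state, its state after at most $N$ insertions depends only on the multiset inserted.

Our turnstile lower bounds use streams of length $\mathrm{poly}(N)$. Implied constants may depend on the fixed parameters unless they are called absolute.

### 2.3 Background

We use Hoeffding's inequality, Pinsker's inequality and the following sampler. We write $\mathrm{TV}$ for total variation distance.

**Theorem 1 (Jowhari, Sağlam and Tardos, 2011).** Fix $\delta>0$. There is a linear sketch of $O(\log^2(uN))$ bits for vectors in $\{0,\dots,N\}^u$ whose output is within $\mathrm{TV}$ distance $\delta$ of a uniformly random nonzero coordinate, or of the answer "empty" if there is none.

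Constantly many copies of this sketch return $\min(v,\text{support size})$ distinct nonzero coordinates, with any desired constant probability.

Our algorithm has a constant accuracy parameter $\epsilon$. It draws $T=O(\epsilon^{-2}\log N)$ hash functions and replaces each point $x$ by the string $(h_1(x),\dots,h_T(x))$. The *profile* of $j$ strings is their empirical joint distribution on $[r]^j$, with each entry rounded down to a multiple of $\epsilon$.

> **Algorithm 1 (Sketching).** Begin with the empty sequence. In pass $j=1,\dots,k$, do the following for each stored sequence $(a_1,\dots,a_{j-1})$. Classify the items $x$ by the profile of $(a_1,\dots,a_{j-1},x)$. From each class, sample $\min(v,\text{class size})$ distinct items $a_j$, and store every resulting sequence $(a_1,\dots,a_j)$.
>
> **Algorithm 2 (Querying).** Return the identifiers of the $v$ distinct stored items whose strings agree most often with the string of $q$.

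## 3 Intuition

Suppose that Algorithm 1 misses a neighbor $x^*$. Then the first pass returned a non-neighbor $a_1$ with the same statistics as $x^*$. The second returned a non-neighbor $a_2$ that has the same statistics as $x^*$ relative to $a_1$, and so on. We call such a sequence a ladder. The point $x^*$ matches the query on a $\tau$ fraction of the hashes, while the non-neighbors almost never do. Hence each $a_j$ must show a new hash value on about a $\tau$ fraction of the hashes. One value is taken by $a_1$ and one by the query, so $(k-1)\tau$ cannot much exceed $r-2$.

For the converse, we turn any ladder into a hard dataset. We replace each $a_j$ by a noisy cluster, polynomially larger than all the later clusters together. Cluster $j$ then masks the later clusters from any small sketch that knows only the earlier ones. Each pass uncovers at most one cluster, and after $k$ passes $x^*$ is still hidden.

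## 4 Theory

This section states the results. Complete proofs are in the supplementary materials.

### 4.1 Ladders

**Definition 3.** A *$k$-ladder* is a sequence of random variables $X_1,\dots,X_{k+1}$ such that $(X_1,\dots,X_{j-1},X_j)$ and $(X_1,\dots,X_{j-1},X_{k+1})$ have the same law for each $j\le k$. Define

$$\sigma_k=\sigma_k(r,\tau)=\min\ \max_{j\le k}\Pr[Q=X_j].$$

The minimum is over laws of $(X_1,\dots,X_{k+1},Q)$ on $[r]^{k+2}$ for which the $X_j$ form a ladder and $\Pr[Q=X_{k+1}]\ge\tau$.

This is a linear program. Ladders are the finite *conditionally identically distributed* sequences of Berti, Pratelli and Rigo (2004). Taking marginals shows that, given $X_1,\dots,X_{j-1}$, all $X_i$ with $i\ge j$ have the same law.

**Theorem 2.** If $(k-1)\tau\le r-2$, then $\sigma_k=0$. For every $k$,

$$\sigma_k\ge\frac{(k-1)\tau-(r-2)}{\binom{k+1}{2}}.$$

### 4.2 Masking a Single Sketch

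For the lower bounds, $U$ is finite and multisets are vectors in $\mathbb Z_{\ge0}^U$. A *channel of capacity $\kappa$* assigns a distribution $\Phi(x)$ to each multiset $x$ of size at most $N$, with two properties.

- **(a)** For each multiset $c$, a randomized map that does not depend on $x$ takes $\Phi(x)$ to $\Phi(x+c)$.
- **(b)** $I(X;\Phi(X))\le\kappa$ bits for every random multiset $X$.

Every multiset that we feed to a channel has size $O(N^{1/3})$, so the size limit is respected for large $N$.

A *cloud* is a distribution on multisets. A sum of clouds means the sum of independent samples, and $\Phi(B)$ is the output law on a sample of $B$. The cloud $\langle z\rangle$ is one item with point $z$ and a uniformly random identifier. The cloud $\mathrm{mix}(A_1,\dots,A_n)$ samples each $A_i$, keeps each sample with probability $1/2$, and adds the kept samples, with all choices independent. The error with which $B$ masks $A$ is

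$$e(A\mid B)=\mathbb E_{a\sim A}\,\mathrm{TV}\big(\Phi(B+a),\Phi(B)\big).$$

**Lemma 1.** Fix a channel of capacity $\kappa$.

1. *(Sums)* If a sample of $A$ is a sum of possibly dependent multisets with laws $A_i$, then $e(A\mid B)\le\sum_ie(A_i\mid B)$. The same bound holds for $A=\mathrm{mix}(A_1,\dots,A_n)$.
2. *(Chains)* $e(A_0\mid A_m)\le2\sum_{t=1}^me(A_{t-1}\mid A_t)$.
3. *(Exchange)* If $A_0,\dots,A_n$ are exchangeable random clouds, then $\mathbb E\,e(A_0\mid\mathrm{mix}(A_1,\dots,A_n))\le\sqrt{2\kappa/n}$.

Let $\pi$ be a product distribution on strings. Let $\mu_\ell(y)$ be the law obtained from $y$ by independently resampling each coordinate from $\pi$ with probability $2^{-\ell}$. The next lemma says that a tight cluster masks even distant points.

**Lemma 2.** Fix a channel of capacity $\kappa$ and integers $n,L\ge1$. Draw $y\sim\pi$, and let $B$ be the mix of the clouds $\langle w\rangle$ for $n^{9^L}$ independent strings $w\sim\mu_L(y)$. If $z\sim\pi$ is coupled arbitrarily with $(y,B)$, then

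$$\mathbb E\,e(\langle z\rangle\mid B)\le10L\sqrt{2\kappa/n}.$$

### 4.3 Reduce Multi-Pass Streaming to Masking

**Theorem 3.** Consider a $k$-pass, $s$-bit algorithm in either model, with a fixed seed, and put $\kappa=k(k+1)s+4$. Let $B_1,\dots,B_{k+1}$ be random clouds whose samples have size at most $N^{1/3}$. Suppose that $\mathbb E\,e(B_i\mid B_j)\le\epsilon$ for all $j<i$ and every channel of capacity $\kappa$ chosen as a function of $B_1,\dots,B_{j-1}$. Then

$$\mathbb E\,\mathrm{TV}\big(\mathrm{final}(B_1+\dots+B_k+a),\ \mathrm{final}(B_1+\dots+B_k)\big)\le k2^k\epsilon,$$

where the expectation is over the clouds and $a\sim B_{k+1}$. Here $\mathrm{final}(\cdot)$ is the law of the last state when the input is presented as a suitable random stream. This presentation does not depend on the algorithm and has length $\mathrm{poly}(N,|U|)$.

### 4.4 Sketch Size

Every algorithm below is both turnstile and order-invariant. Every lower bound holds in each of the two models separately.

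**Theorem 4.** Fix $r,k,v$ and $0<\sigma<\tau\le1$.

1. If $\sigma<\sigma_k(r,\tau)$, then Algorithms 1 and 2 solve the stable neighbor problem for every family of range $r$, in $k$ passes and $O(\log^2N)$ bits.
2. If $\sigma>\sigma_k(r,\tau)$, then there is a $\beta>0$ such that every $k$-pass algorithm needs $\Omega(N^\beta)$ bits. This holds for the family that samples one coordinate of $[r]^T$, with $T=O(\log N)$.

**Corollary 4.1.** Let $k_0=2+\lfloor(r-2)/\tau\rfloor$ and $0<\sigma<\tau^3/r^2$, which includes every case with $b<1$. Fewer than $k_0$ passes require $N^{\Omega(1)}$ bits for some family of range $r$. With $k_0+1$ passes, $O(\log^2N)$ bits suffice for every such family. The latter already holds with $k_0$ passes if $(r-2)/\tau$ is an integer, or if $\sigma$ is small enough in terms of $r$ and $\tau$.

**Theorem 5.** There is an absolute constant $c_0>0$ with the following property. If $0<b<1$ and $3^k\le(r-2)/\tau$, then for some family of range $r$, every $k$-pass algorithm needs $\Omega(N^\beta)$ bits, where $\beta=c_0b/(k^23^k)$.

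**Theorem 6.** Fix $k\ge2$ and $c\ge1$. Given at most $N$ points of $\{-N,\dots,N\}^d$ with Euclidean diameter $D$, the task is to output $\hat D$ with $\hat D\le D\le c\hat D$, with probability $2/3$. If $c>\sqrt{2k/(k-1)}$, then $k$ passes and $\mathrm{poly}(d,\log N)$ bits suffice. If $c<\sqrt{2k/(k-1)}$, then $k$ passes require $N^{\Omega(1)}$ bits for some $d=O(\log N)$.

## 5 Conclusion

In the turnstile and order-invariant models, and for worst-case hash families, the sub-linear regime of CBS requires polynomial memory for about $r/\tau$ passes. After that, $O(\log^2N)$ bits suffice. The exponent in Theorem 4(2) is small, and we have not determined its optimal value or settled the boundary case $\sigma=\sigma_k$. Our lower bounds do not cover order-dependent algorithms on insertion-only streams, or on streams whose multiplicities never exceed one.

## References

- Agarwal, P. and Sharathkumar, R. Streaming algorithms for extent problems in high dimensions. *Algorithmica*, 2015.
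- Ai, Y., Hu, W., Li, Y. and Woodruff, D. New characterizations in turnstile streams with applications. *CCC*, 2016.
- Bădoiu, M. and Clarkson, K. Smaller core-sets for balls. *SODA*, 2003.
- Berti, P., Pratelli, L. and Rigo, P. Limit theorems for a class of identically distributed random variables. *Annals of Probability*, 2004.
- Coleman, B., Baraniuk, R. and Shrivastava, A. Sub-linear memory sketches for near neighbor search on streaming data. *ICML*, 2020. arXiv:1902.06687.
- Danait, V., Das, S. and Bhore, S. Sublinear sketches for approximate nearest neighbor and kernel density estimation. arXiv:2510.23039, 2025.
- Eğecioğlu, Ö. and Kalantari, B. Approximating the diameter of a set of points in the Euclidean space. *Information Processing Letters*, 1989.
- Gärtner, B. and Welzl, E. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.
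- Giliberti, J. and Hajiaghayi, M. On Euclidean diameter in dynamic streams. arXiv:2611.33139, 2026.
- Hosseini, K., Lovett, S. and Yaroslavtsev, G. Optimality of linear sketching under modular updates. *CCC*, 2019.
- Indyk, P. and Wagner, T. Approximate nearest neighbors in limited space. *COLT*, 2018.
- Jowhari, H., Sağlam, M. and Tardos, G. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
- Khanna, S., Padaki, A., Singal, K. and Waingarten, E. A polynomial space lower bound for diameter estimation in dynamic streams. *FOCS*, 2025.
- Padaki, A., Singal, K. and Waingarten, E. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089, 2026.

## 6 Supplementary Materials

### 6.1 Ladders

**Proof of Theorem 2.** Take a law attaining $\sigma_k$. For $2\le j\le k$,

$$\Pr[X_j\notin\{X_1,\dots,X_{j-1}\}]=\Pr[X_{k+1}\notin\{X_1,\dots,X_{j-1}\}]\ge\tau-(j-1)\sigma_k .$$

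Also $\Pr[Q\notin\{X_1,\dots,X_k\}]\ge1-k\sigma_k$. The expected number of distinct values among $X_1,\dots,X_k,Q$ is therefore at least $2+(k-1)\tau-\binom{k+1}2\sigma_k$. It is at most $r$, which gives the inequality.

Now suppose $(k-1)\tau\le r-2$, and name the symbols $0,\dots,r-1$. Set $X_1=0$ and $Q=r-1$. If $k=1$, set $X_2=Q$. Otherwise choose $m=\min(r-2,k-1)$ of the positions $2,\dots,k$ uniformly, and call them active. Give them the distinct symbols $1,\dots,m$, and give the other positions the symbol $0$. Set $X_{k+1}=Q$ if position $k$ is active, and $X_{k+1}=0$ if not. Then $Q\ne X_j$ for $j\le k$, and $\Pr[Q=X_{k+1}]=m/(k-1)\ge\tau$.

Finally, apply a uniformly random permutation to the symbols. The law of any tuple is now determined by the law of its pattern of equalities. This gives the ladder condition for $j=1$. For $j\ge2$ it holds because the activity patterns of positions $(2,\dots,j-1,j)$ and $(2,\dots,j-1,k)$ have the same law. ∎

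### 6.2 Masking a Single Sketch

By property (a), adding the same multiset, or the same independent cloud, to two inputs cannot increase the $\mathrm{TV}$ distance between the outputs.

**Proof of Lemma 1.** *Sums.* Compare $\Phi(B+a+a')$ with $\Phi(B+a')$, and the latter with $\Phi(B)$. This gives $e(a+a'\mid B)\le e(a\mid B)+e(a'\mid B)$ for fixed multisets. Take expectations, noting that the empty multiset has error zero.

*Chains.* For $a\sim A$, consider the four laws

$$\Phi(C+a),\quad\Phi(C+B+a),\quad\Phi(C+B),\quad\Phi(C).$$

Consecutive distances have expectations at most $e(B\mid C)$, $e(A\mid B)$ and $e(B\mid C)$. Thus $e(A\mid C)\le e(A\mid B)+2e(B\mid C)$. Apply this to $(A_0,A_{m-1},A_m)$ and use induction.

*Exchange.* Fix the clouds. Let $O$ be the output on $\mathrm{mix}(A_0,\dots,A_n)$, with law $P$. Let $\xi_i$ consist of the sample of $A_i$ and the coin that decides whether it is kept. The $\xi_i$ are independent, so the numbers $I_i=I(\xi_i;O)$ sum to at most $\kappa$.

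Let $B_i$ be the mix with $A_i$ omitted. Given $\xi_i$, the law $P_{\xi_i}$ of $O$ is $\Phi(B_i)$ if the sample $a$ is discarded, and $\Phi(B_i+a)$ if it is kept. The triangle inequality through $P$ and Pinsker's inequality give

$$e(A_i\mid B_i)\le2\,\mathbb E\,\mathrm{TV}(P_{\xi_i},P)\le\sqrt{2I_i}.$$

The average over $i$ is at most $\sqrt{2\kappa/(n+1)}$. By exchangeability, all $n+1$ errors have the same expectation. ∎

**Proof of Lemma 2.** Put $n_\ell=n^{9^\ell}$ and $C_L=B$. For $\ell<L$, let $C_\ell$ be the mix of $n_\ell$ fresh strings from $\mu_\ell(y)$. Since $\mu_0(y)=\pi$, the exchange rule gives $\mathbb E\,e(\langle z\rangle\mid C_0)\le\sqrt{2\kappa/n}$.

Let $w$ be one of the strings of $C_\ell$. Form $n_\ell^3$ auxiliary strings by choosing each coordinate $t$ to be $w_t$ or $y_t$ with independent fair coins. Let $C'$ be their mix. The pairs $(w_t,y_t)$ are independent, and each has a symmetric law. Hence, given the unordered pairs, $w$ and the auxiliary strings are i.i.d. By the exchange rule,

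$$\mathbb E\,e(\langle w\rangle\mid C')\le\sqrt{2\kappa/n_\ell^3}.$$

Given only $y$, each auxiliary string has law $\mu_{\ell+1}(y)$ and is independent of the strings of $C_{\ell+1}$. By the sum and exchange rules,

$$\mathbb E\,e(C'\mid C_{\ell+1})\le n_\ell^3\sqrt{2\kappa/n_\ell^9}=\sqrt{2\kappa/n_\ell^3}.$$

Chain these two bounds and sum over the $n_\ell$ strings $w$. This gives $\mathbb E\,e(C_\ell\mid C_{\ell+1})\le4\sqrt{2\kappa/n}$. The chain $\langle z\rangle,C_0,\dots,C_L$ then gives the bound $(2+8L)\sqrt{2\kappa/n}$. ∎

### 6.3 Reduce Multi-Pass Streaming to Masking

We keep the notation of Theorem 3.

**Lemma 3.** A run of the algorithm has *views* $V_0,\dots,V_k$ with the following properties, where $V_j(C)$ denotes the law of view $j$ on a sample of the cloud $C$. The law of $V_0$ does not depend on the input, and $V_k$ determines the last state. For every $j\ge1$ and cloud $C$, there are a channel $\Phi$ of capacity $\kappa$ and a randomized map $K$ such that

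$$\mathrm{TV}\big(V_j(C+x),K\Phi(x)\big)\le\mathrm{TV}\big(V_{j-1}(C+x),V_{j-1}(C)\big)\tag{1}$$

for all $x$ for which samples of $C+x$ have size at most $N$.

**Proof.** In each model we define a function $\Gamma$ of $V_{j-1}$, maps $\Psi_x$, and a map $K$ that does not depend on $x$, such that

$$V_j(C+x)=K\Psi_x\Gamma(C+x).$$

We then set $\Phi(x)=\Psi_x\Gamma(C)$. Inequality (1) follows by data processing, and it remains to check (a) and (b).

**Order-invariant algorithms.** Let $\omega_0$ be the initial state and $\omega_i$ the state after pass $i$. Put $V_j=(\omega_0,\dots,\omega_j)$ and $\Gamma=V_{j-1}$. Let $\Psi_x$ append $\theta_1,\dots,\theta_j$, where $\theta_i$ is the state reached in pass $i$ from $\omega_{i-1}$ after reading $x$.

By order invariance, we may assume that each pass reads $x$ first and then the sample $c$ of $C$. Given $\Gamma$, the law of $c$ is $C$ conditioned on the event that $c$ leads from $\theta_i$ to $\omega_i$ for every $i<j$. The map $K$ samples $c$ from this law and computes $\omega_j$ from $\theta_j$ and $c$. Property (a) holds by continuing the $j$ runs. In the channel, $\Gamma$ is independent of the input, so the capacity is at most $js$.

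**Turnstile algorithms.** For $1\le i\le k$, put $W_i=N|U|^{k+1-i}$ and draw $Y_i$ uniformly and independently from $\{1,\dots,W_i\}^U$. For an input $D$, let $Y_0=D-\sum_{i\ge1}Y_i$. The stream consists of the segments $Y_k,\dots,Y_1,Y_0$. Each segment changes the coordinates monotonically and in a fixed order. Multiplicities stay nonnegative, and the length is polynomial.

Let $\Pi_j$ list the states at the ends of all segments, through segment $Y_j$ of pass $j$. Let $\Pi_0$ be empty, and define

$$V_j=\big(\Pi_j,(Y_i)_{i\ne j}\big).$$

From $V_{j-1}$ we can continue the run until it next needs $Y_{j-1}$, which is just after segment $Y_j$ of pass $j$. Hence $\Gamma=(\Pi_j,(Y_i)_{i\ne j-1})$ is a function of $V_{j-1}$. Likewise, $V_k$ determines the last state. Put

$$\Xi=\big(\Pi_j,(Y_i)_{i\ne j-1,j}\big),\qquad\Psi_x(\Gamma)=(\Xi,\ x-Y_j).$$

The event that $\Pi_j$ takes a given value has the form $\bigcap_i\{Y_i\in\mathcal A_i\}$, where the sets $\mathcal A_i$ depend only on that value. For $i\ge1$, we take $\mathcal A_i$ inside $\{1,\dots,W_i\}^U$. On input $C+x$, the conditional probability of $Y_{j-1}=w$ given $\Gamma$ is therefore proportional to

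$$\mathbf 1[w\in\mathcal A_{j-1}]\cdot\Pr_{c\sim C}\Big[c=w+\sum_{i\ne j-1,j}Y_i-(x-Y_j)\Big].$$

This depends on $x$ and $\Gamma$ only through $\Psi_x(\Gamma)$. The map $K$ samples $Y_{j-1}$ accordingly and outputs $V_j=(\Xi,Y_{j-1})$. It is defined arbitrarily if all the weights vanish.

Property (a) holds by adding to the last component of $\Psi_x$. For (b), let $X$ be independent of $\Gamma\sim\Gamma(C)$. Then

$$I(X;\Xi,X-Y_j)=H(X-Y_j\mid\Xi)-H(Y_j\mid\Xi)\le\big[H(X-Y_j)-H(Y_j)\big]+I(Y_j;\Xi).$$

The bracket is at most $|U|\log_2(1+N/W_j)\le2$. The list $\Pi_j$ contributes at most $k(k+1)s$ to $I(Y_j;\Xi)$. If $j=1$, the shares in $\Xi$ are independent of $Y_1$. If $j\ge2$, they are a function of $Y_j+Y_{j-1}$ and of variables independent of $(Y_j,Y_{j-1})$. They then contribute at most

$$I(Y_j;Y_j+Y_{j-1})=H(Y_j+Y_{j-1})-H(Y_{j-1})\le|U|\log_2(1+1/|U|)\le2.$$

The total is at most $\kappa$. ∎

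**Proof of Theorem 3.** Fix the clouds, write $C_j=B_1+\dots+B_j$, and put

$$d_j(x)=\mathrm{TV}\big(V_j(C_j+x),V_j(C_j)\big).$$

Apply Lemma 3 with $C=C_{j-1}$. The resulting channel depends only on $B_1,\dots,B_{j-1}$. Use (1) at $y+x$ and at $y$, and average over $y\sim B_j$. The triangle inequality gives

$$d_j(x)\le\mathbb E_{y\sim B_j}\big[d_{j-1}(y+x)+d_{j-1}(y)\big]+e(x\mid B_j).$$

Let $\eta_j$ be the maximum over $i>j$ of $\mathbb E\,d_j(x)$, where the expectation is over the clouds and $x\sim B_{j+1}+\dots+B_i$. Then $\eta_0=0$, and the sum rule gives $\eta_j\le2\eta_{j-1}+k\epsilon$. Hence $\eta_k\le k2^k\epsilon$. Since $V_k$ determines the last state, the theorem follows. ∎

### 6.4 Near Neighbor Sketch Size

**Proof of Theorem 4(1).** Call a law on $[r]^{k+2}$ *$\epsilon$-feasible* if it satisfies the ladder equations entrywise to within $\epsilon$, has $\Pr[Q=X_{k+1}]\ge\tau-\epsilon$, and has $\Pr[Q=X_j]\le\sigma+\epsilon$ for all $j\le k$. If such laws existed for every $\epsilon>0$, a limit of them would show that $\sigma_k\le\sigma$. So we may fix $\epsilon<(\tau-\sigma)/2$ for which none exists.

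The algorithm uses constantly many samplers over the universe $[N]\times[r]^T$, which has size $\mathrm{poly}(N)$. It therefore uses $O(\log^2N)$ bits. With probability at least $2/3$, all sampling steps succeed and every item's empirical agreement with $q$ is within $\epsilon$ of $p(x,q)$. On this event, it suffices to show that every neighbor is stored.

Suppose that a neighbor $x^*$ is never stored. Given a stored sequence $(a_1,\dots,a_{j-1})$, the class containing $x^*$ yields $v$ items other than $x^*$. One of them is a non-neighbor, which we call $a_j$. After $k$ steps, the empirical law of the strings of $(a_1,\dots,a_k,x^*,q)$ is $\epsilon$-feasible. This is a contradiction. ∎

**The Dataset of a Ladder:** Fix a ladder on a finite alphabet $\Sigma$ and an integer $L\ge1$. Take $T$ independent copies of the ladder, and read them as strings $y_1,\dots,y_{k+1}\in\Sigma^T$. Let $\pi_j$ be the conditional law of $y_j$ given $y_1,\dots,y_{j-1}$. It is a product distribution. Put

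$$\beta=\tfrac13(3\cdot9^L)^{-k},\qquad m_{k+1}=\lfloor N^\beta\rfloor,\qquad m_j=(m_{j+1}^3)^{9^L}.$$

Then $m_1\le N^{1/3}$. For $j\le k$, generate $m_j$ strings from $y_j$ by independently resampling each coordinate from $\pi_j$ with probability $2^{-L}$. Let $B_j$ be the mix of their clouds, and let $B_{k+1}=\langle y_{k+1}\rangle$.

**Lemma 4.** These clouds satisfy the hypothesis of Theorem 3 with $\epsilon=O(\sqrt{\kappa/N^\beta})$.

**Proof.** Condition on $y_1,\dots,y_{j-1}$ and $B_1,\dots,B_{j-1}$. This fixes the channel, and $y_j\sim\pi_j$. For $i>j$, the ladder property gives $y_i\sim\pi_j$. Resampling coordinates from $\pi_i$ preserves the conditional law $\pi_i$ of $y_i$. Hence each string of $B_i$ also has law $\pi_j$ under our conditioning. There are at most $m_{j+1}$ such strings. Lemma 2 with $n=m_{j+1}^3$ and the sum rule give

$$\mathbb E\,e(B_i\mid B_j)\le10L\sqrt{2\kappa/m_{j+1}}.\qquad∎$$

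**Proof of Theorem 4(2).** It suffices to treat $v=1$. Indeed, an algorithm for general $v$ solves this case if we make $v$ copies of each item and return the original identifier of a random output.

Put $\gamma=(\sigma-\sigma_k)/3$. Take a law attaining $\sigma_k$, and replace $Q$ by $X_{k+1}$ with probability $\gamma$. Now $\Pr[Q=X_j]\le\sigma_k+\gamma$ for $j\le k$, and $\Pr[Q=X_{k+1}]$ either exceeds $\tau$ or equals $1$. Choose $L$ with $2^{-L}\le\gamma$ and build the clouds above. The copies of $Q$ form the query $q$. The input is a sample of $B_1+\dots+B_{k+1}$.

A string of $B_j$ with $j\le k$ agrees with $q$ independently in each coordinate, with probability at most $\sigma-\gamma$. Let $T$ be a large enough multiple of $\log N$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the query is stable and its neighbor is the item $a\sim B_{k+1}$. There are $O(N^{1/3})$ items, so their identifiers are distinct with probability $1-o(1)$. A correct algorithm therefore outputs the identifier of $a$ with probability at least $2/3-o(1)$.

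If $a$ is left out, the output is independent of this identifier and matches it with probability at most $1/N$. We have $|U|=Nr^T=\mathrm{poly}(N)$. Theorem 3 and Lemma 4, averaged over seeds, give

$$\tfrac23-o(1)\le\tfrac1N+O\big(\sqrt{\kappa/N^\beta}\big).$$

Hence $s=\Omega(N^\beta)$. ∎

**Proof of Corollary 4.1.** The condition $b<1$ means $\sigma<\tau^7/r^2$. By Theorem 2, $\sigma_k=0$ for $k<k_0$, and $\sigma_{k_0}>0$. It remains to compare $\sigma_{k_0}$ or $\sigma_{k_0+1}$ with $\tau^3/r^2$. Note that $k_0\le r/\tau$.

If $(r-2)/\tau$ is an integer, then $\sigma_{k_0}\ge\tau/\binom{k_0+1}2\ge\tau/k_0^2\ge\tau^3/r^2$. Otherwise $k_0\ge3$. For $k_0\ge4$ we have $\sigma_{k_0+1}\ge\tau/\binom{k_0+2}2\ge\tau/k_0^2$. For $k_0=3$ we have $r=3$ and $1/2<\tau<1$, so $\sigma_4\ge(3\tau-1)/10\ge\tau^2/5>\tau^3/9$. ∎

### 6.5 The Exponent

For Theorem 5, we move a cluster along a torus in small steps instead of halving a noise rate.

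**Proof of Theorem 5.** Again take $v=1$. Put

$$R=\frac{r-2}\tau,\qquad d=\Big\lfloor\frac{\log_3R}k\Big\rfloor,\qquad L=\max\Big\{25,\Big\lceil\frac{36\ln(2/\Delta)}d\Big\rceil\Big\}.$$

Since $r\ge3$ and $R\ge3$, we have $r/\tau\le R^2$. Thus $\ln(1/\Delta)\le12\ln R/b$. Also $d\ge(\log_3R)/(2k)$. It follows that $L=O(k/b)$ with an absolute constant. It is enough to prove the lower bound for $\beta=1/(3^kkL)$. Put $n=\lfloor N^\beta\rfloor$.

**Hash family.** Let $\Sigma=[3]^{k\times d}$, so that $|\Sigma|\le R$. The space consists of two copies of $\Sigma^T$, one for data and one for queries. To hash, pick a uniform coordinate. Independently pick a set $J\subseteq\Sigma$ of size at most $\lceil\tau|\Sigma|\rceil\le r-2$ that contains each symbol with probability $\tau$. Symbols in $J$ receive distinct values in $[r-2]$. Other symbols receive $r-1$ in data strings and $r$ in query strings. Then $p(x,q)$ is $\tau$ times the fraction of agreeing coordinates.

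**Centers.** Let $G=(\mathbb R/2\mathbb Z)^{k\times d\times T}$, and call the first index the *block*. Cutting the circle into three equal arcs rounds each $w\in G$ to a string $\bar w\in\Sigma^T$. Let $\lambda_j$ be the law of a real array with independent entries that are

- zero in blocks before $j$,
- uniform on $\{\pm1/L\}$ in block $j$, and
- uniform on $[-1/L,1/L]$ in later blocks.

Draw $y_1$ uniformly from $G$. Put $y_{j+1}=y_j+Lu_j$ with independent $u_j\sim\lambda_j$. The query is $\bar y_{k+1}$.

**Clouds.** A *layer of type $j$* is a list $S$ of independent samples from $\lambda_j$. For a function $F$ from $G$ to clouds, define

$$(M_SF)(w)=\mathrm{mix}\big(F(w+g):g\in S\big).$$

Write $M_0$ for the operator whose list is the single vector $0$. Let $F_{k+1}(w)=\langle\bar w\rangle$. Suppose that $F_{j+1}=M_{S_1}\cdots M_{S_\ell}M_0^aF_{k+1}$, where $\ell=(k-j)L$. Define

$$F_j=M_{Z_L}\cdots M_{Z_1}\,M_{S'_\ell}\cdots M_{S'_1}\,M_0^{a+\ell}F_{k+1}.$$

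All layers of $F_j$ are fresh and have size $m_j=n^{3^{k-j}}$. Each $S'_t$ has the type of $S_t$, and each $Z_t$ has type $j$. Put $B_j=F_j(y_j)$. Its samples have size at most $m_1^{kL}\le N^{1/3}$.

**Stability.** For $j\le k$, a point of $B_j$ is the rounding of $y_j$ plus one vector from each layer. In block $j$, the center $y_j$ is antipodal to $y_{k+1}$, and only the $L$ layers of type $j$ contribute noise. An entry of this block can land in the same arc as the entry of $y_{k+1}$ only if its noise exceeds $1/3$ in absolute value. These events are independent, each with probability at most $2e^{-L/18}\le e^{-L/36}$.

Agreement in one of the $T$ coordinates requires $d$ such events, which together have probability at most $e^{-Ld/36}\le\Delta/2$. If $T$ is a large multiple of $\log N$, then with probability $1-o(1)$ all these points have $p(x,q)\le\tau\Delta=\sigma$. The point $\bar y_{k+1}$ has collision probability $\tau$.

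**Masking.** Let the channel be a function of $B_1,\dots,B_{j-1}$. We connect $B_{j+1}$ to $B_j$ by at most $kL$ links, each of expected error at most $\sqrt{2\kappa/n}$.

First we replace the layers. For $0\le t\le\ell$, put

$$A_t=M_{S'_t}\cdots M_{S'_1}\,M_0^t\,M_{S_{t+1}}\cdots M_{S_\ell}M_0^aF_{k+1},$$

so that $A_0=F_{j+1}$. For $t<\ell$, let $A'$ be $A_t$ with $M_{S_{t+1}}$ replaced by $M_0$. Then $A_{t+1}=M_{S'_{t+1}}A'$. Group the items in a sample of $A_t(w)$ by the entry $g$ of $S_{t+1}$ that they use. The group of $g$ has law $A'(w+g)$. The layers $S_{t+1}$ and $S'_{t+1}$ are independent of $A'$, the centers and the channel. The sum and exchange rules give

$$\mathbb E\,e\big(A_t(y_{j+1})\mid A_{t+1}(y_{j+1})\big)\le m_{j+1}\sqrt{2\kappa/m_j}\le\sqrt{2\kappa/n}.$$

Next we move the center. For $0\le t\le L$, put $P_t=M_{Z_t}\cdots M_{Z_1}A_\ell$ and $w_t=y_j+(L-t)u_j$. Then $P_0(w_0)=A_\ell(y_{j+1})$ and $P_L(w_L)=B_j$. Given $y_1,\dots,y_{j-1}$ and $u_j$, the blocks of $y_j$ from $j$ onward are uniform. The array $u_j$ vanishes on the other blocks. Hence $u_j$ is independent of $(y_1,\dots,y_{j-1},w_t)$.

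It follows that, given the channel, $w_t$ and $P_{t-1}$, the array $u_j$ and the entries of $Z_t$ are i.i.d. Since $w_{t-1}=w_t+u_j$, the exchange rule gives

$$\mathbb E\,e\big(P_{t-1}(w_{t-1})\mid P_t(w_t)\big)\le\sqrt{2\kappa/n}.$$

A function of $B_1,\dots,B_{j-1}$ is also an admissible channel for all later links. The chain rule therefore gives $\mathbb E\,e(B_i\mid B_j)\le2k^2L\sqrt{2\kappa/n}$ for all $i>j$. Theorem 3 and the identifier argument from Theorem 4(2) now yield $s=\Omega(n)$. ∎

### 6.6 Euclidean Diameter

**Proof of Theorem 6.** Write $c_k=\sqrt{2k/(k-1)}$.

**Upper bound.** Given a center, one pass finds a data point whose squared distance from it is at least $1-\epsilon$ times the maximum. It suffices to run one sampler for each of a geometric sequence of distance ranges. Our centers have denominators at most $k$, so $O(\log(dN))$ ranges are enough.

Pass 1 samples a point $a_1$. Let $o_j$ be the mean of $a_1,\dots,a_j$. Pass $j+1$ finds an approximately farthest point $a_{j+1}$ from $o_j$, and also an approximately farthest point from $a_j$. Let $\lambda\le D$ be the largest distance from one of $a_1,\dots,a_{k-1}$ to a data point. We obtain an estimate $\hat D\in[\sqrt{1-\epsilon}\,\lambda,\lambda]$.

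Put $R_j=\max_x\|x-o_j\|$. By convexity, $R_j\le\lambda$ for $j<k$. With $\gamma=1/(j+1)$,

$$\|x-o_{j+1}\|^2=(1-\gamma)\|x-o_j\|^2+\gamma\|x-a_{j+1}\|^2-\gamma(1-\gamma)\|a_{j+1}-o_j\|^2.$$

Hence $R_{j+1}^2\le(1-\gamma)^2R_j^2+(\gamma+\epsilon)\lambda^2$ for $j\le k-2$. Induction gives $R_j^2\le(\frac{j+1}{2j}+j\epsilon)\lambda^2$. Thus $D\le2R_{k-1}\le\sqrt{c_k^2+4k\epsilon}\,\lambda$, which is at most $c\hat D$ for small $\epsilon$.

**Lower bound.** Choose $c<c'<c_k$. Take a regular simplex $p_1,\dots,p_{k-1}$ with unit sides, centered at the origin. Its squared circumradius is $\frac{k-2}{2(k-1)}=1-c_k^2/4$. In an orthogonal plane, choose $p_k$ and $p_{k+1}$ of norm $c_k/2$ at distance $c'$ from each other. All other pairwise distances are $1$. The $k+1$ points are affinely independent, so after a translation they have equal norms.

Let $g$ be a standard Gaussian vector and put $X_j=\langle g,p_j\rangle$. For $j\le k$, the tuples $(p_1,\dots,p_{j-1},p_j)$ and $(p_1,\dots,p_{j-1},p_{k+1})$ have the same Gram matrix. So the $X_j$ form a ladder, and $\mathbb E(X_i-X_j)^2=\|p_i-p_j\|^2$.

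Fix $\eta>0$ with $c'^2-3\eta>c^2(1+3\eta)$. Round every $X_j$ by the same map to a finite rational grid, so that these second moments change by at most $\eta$. The result is still a ladder. Build its dataset as in Section 6.4, with $L$ so large that resampling changes the expected squared difference between any two strings by at most $\eta$ per coordinate.

Let $T$ be a large multiple of $\log N$. By Hoeffding's inequality, with probability $1-o(1)$ a sample of $B_1+\dots+B_k$ has squared diameter at most $(1+3\eta)T$. With probability $1-o(1)$, it also contains a point of $B_k$ at squared distance at least $(c'^2-3\eta)T$ from $y_{k+1}$. A constant rescaling makes all coordinates integers.

A $c$-approximation algorithm, run with the identifiers ignored, therefore detects the presence of $y_{k+1}$ with advantage at least $1/3-o(1)$. Theorem 3 and Lemma 4 give $s=\Omega(N^\beta)$. ∎
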